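# A Square-Root Law for the Failure of Convexity and Submodularity in Delay-Sensitive Energy Harvesting Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an energy harvesting sensor that sends queued packets over a lossy Markov channel and minimizes its discounted backlog. The optimal value function of this problem has been claimed to be convex in the backlog, convex in the battery state, and submodular in the pair. We show that all three properties can fail, and we bound the largest possible failure from both sides. We assume an unbounded buffer and one energy packet per transmission. Let $N_e$ be the battery size and $H=1/(1-\gamma)$ the effective horizon, and test each property on increments of length at most $k$. When $N_e$ and $H$ exceed an absolute constant, we construct an instance that violates all three properties by $\Omega(H\min\{k,\sqrt H,\sqrt{N_e}\})$. Conversely, no instance violates any of them by more than $O(H\min\{k,\sqrt H,\sqrt{N_e\ln(2N_e)}\ln(2H)\})$. The bounds agree up to constants if $N_e\ge H$ or $k\le\sqrt{N_e}$, and up to factors logarithmic in $N_e$ and $H$ otherwise.

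## I. Introduction

An energy harvesting sensor with latency-sensitive data must decide in every slot whether to spend scarce energy on the current channel or save it for a better one. It has little memory and computing power for this decision. Knowing the shape of the optimal value function would let it store a coarse approximation and learn that approximation quickly.

One line of work seeks such shape results. Sharma, Mastronarde, and Chakareski [1] formulate the delay-sensitive energy harvesting scheduling (DSEHS) problem. Besides monotonicity, they claim that its value function has increasing differences in the backlog, has increasing differences in the battery state, and is submodular [1, Propositions 1–3]. These properties motivate the approximate value iteration of [2] and the structure-aware learning algorithm of [3].

A second line of work finds limits to such structure. Sayedana and Mahajan [4] give numerical examples of non-monotone optimal policies in a related model with several transmission rates and no packet losses. Their examples have fixed size and concern the policy. We know of no published bound, from either side, on how far the DSEHS value function can be from convex or submodular.

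We give such bounds. The three second-order claims of [1] rest on [1, Lemma 6], whose proof holds the optimal action fixed while the state varies. We show that the claims are false in general and determine how much of them can be saved. For an unbounded buffer and one energy packet per transmission, we contribute the following.

- For all sufficiently large $N_e$ and $H$, we construct instances that violate all three properties by order $H\min\{k,\sqrt H,\sqrt{N_e}\}$ on increments of length at most $k$. Two channel states suffice if the discount factor is close enough to one.
- We prove an upper bound that matches up to logarithmic factors, and up to constants if $N_e\ge H$ or $k\le\sqrt{N_e}$. It holds for every finite Markov channel and all bounded i.i.d. data and energy arrivals.
- We deduce that an approximation having any one of the three properties has worst-case error $\Omega(H\min\{\sqrt H,\sqrt{N_e}\})$.

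Several of our tools have precedents. Letting two systems imitate two others is a classical sample-path method [5]. Our passage from submodularity to convexity along a segment parallels the two-dimensional preservation theorem of [6]. Our rounding is a variant of systematic sampling [7]. We use private randomness against an oblivious input, as in online vector balancing [8], and analyze it by exponential drift [9]. Our examples exploit the square-root cost of uncertainty familiar from inventory pooling [10].

Sections II and III set up the model and the problem. Section IV states the bounds, Section V describes the examples, and Section VI concludes. All proofs appear in the appendix.

## II. Wireless Sensor Model

We use the model of [1] with an infinite packet buffer, as in [1, Proposition 1], and unit transmission energy, as in the simulations of [1]. The state in slot $n$ consists of the backlog $b^n\ge0$, the battery state $e^n\in\{0,\dots,N_e\}$ with $N_e\ge1$, and the channel state $h^n$. The sensor picks $a^n\in\{0,1\}$, where transmitting ($a^n=1$) requires $b^n,e^n\ge1$.

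### A. Channel model

The channel is a finite Markov chain. A transmission in state $h$ succeeds with probability $p(h)$. We draw an outcome $f^n\sim\mathrm{Bernoulli}(p(h^n))$ in every slot, after the action is chosen, whether or not it is used.

### B. Energy harvesting and traffic models

The data arrivals $l^n$ and energy arrivals $e_H^n$ are bounded i.i.d. sequences of non-negative integers, independent of each other and of the channel. The state evolves as
$$b^{n+1}=b^n-a^nf^n+l^n,\qquad e^{n+1}=\min(e^n-a^n+e_H^n,N_e).$$

## III. The Delay-Sensitive Energy Harvesting Scheduling Problem

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. The optimal value function is
$$V^*(b,e,h)=\min\ \mathbb E\sum_{n\ge0}\gamma^nb^n,$$
and a deterministic stationary policy attains the minimum [11]. The post-decision state value function is
$$\widetilde V^*(b,e,h)=\gamma\,\mathbb E\,V^*(b+l,\min(e+e_H,N_e),h').\tag{1}$$
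Thus $b+\widetilde V^*$ is the optimal cost of a sensor that must idle in slot 0. Below, $V$ denotes either $V^*$ or $\widetilde V^*$.

By iterating the Bellman inequality, these costs cannot be reduced by letting $a^n$ depend on independent coins, or on the arrivals, outcomes, and channel states of earlier slots.

## IV. Structural Properties

We first define a common measure of failure for the three properties. Section IV-A reduces the upper bound to an online splitting problem, Section IV-B analyzes that problem, and Section IV-C gives the main results.

Write vectors as $A=(A^b,A^e)$. Let $u_b=(1,0)$ and $u_e=(0,-1)$, and let $\mathcal Q$ be the set of their non-negative integer combinations. For a function $g(b,e)$, put
$$\Delta g(X;A,B)=g(X+A)+g(X+B)-g(X)-g(X+A+B).$$

**Definition 1 (Defects).** The three *defects of $V$ at lag $k$* correspond to $(u,v)=(u_b,u_b)$, $(u_e,u_e)$, and $(u_b,u_e)$. Each is the supremum of $\Delta V(X;iu,jv)$ over channel states, integers $0\le i,j\le k$, and $X$ such that all four points are states.

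The respective defects vanish exactly when $V$ has increasing differences in $b$, has increasing differences in $e$, or is submodular.

**Definition 2 (Step sequence).** A *step sequence* is a random sequence $(\epsilon_t,p_t,f_t)_{t\ge0}$ with $\epsilon_t=\pm1$. Given the earlier steps and $(\epsilon_t,p_t)$, the variable $f_t$ is Bernoulli$(p_t)$. The sequence moves an integer vector by
$$D_{t+1}=D_t+\epsilon_t(f_t,1),$$
and must keep $|D_t^e|\le N_e$.

**Definition 3 (Splitting rule).** A *splitting rule* maintains $D_t=A_t+B_t$, starting from $A_0,B_0\in\mathcal Q$. After seeing $(\epsilon_t,p_t)$, but before seeing $f_t$, it assigns the whole step to $A$ or to $B$. It may use private coins independent of the step sequence. It is *admissible* if $A_t^e$ always lies between $0$ and $D_t^e$. Its *error* $\rho_t$ is the distance from $A_t^b$ to the interval with endpoints $0$ and $D_t^b$. We write $\bar\rho_t=\max_{j\le t}\rho_j$.

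### A. Reduction to the Splitting Problem

**Lemma 1.** Moving the state by $u_b$ or $u_e$ increases $V$ by an amount in $[0,H]$.

*Proof.* See Appendix A. ∎

**Lemma 2.** Fix a channel state, $A_0,B_0\in\mathcal Q$, and $X_0$ such that the four points below are states. There are a step sequence and random integers $t(n)\le2n+N_e$, with $\sum_{j<t(n)}f_j\le n$, such that every admissible rule gives
$$\Delta V(X_0;A_0,B_0)\le2\sum_{n\ge0}\gamma^n\,\mathbb E\,\bar\rho_{t(n)}.$$
Neither the steps nor the $t(n)$ depend on the rule or its coins.

*Proof.* See Appendix B. ∎

### B. Properties of Splitting Rules

Our rules keep $A_t$ near a point $\theta_tD_t$ with $\theta_t\in[0,1]$. Put
$$z_t=A_t^e-\theta_tD_t^e,\qquad w_t=A_t^b-\theta_tD_t^b,\qquad\|\theta\|=\min(\theta,1-\theta).$$
Note that $\rho_t\le|w_t|$.

**Lemma 3.** Fix a realization of $t$ steps and numbers $\theta_j\in[0,1]$ with $|\theta_{j+1}-\theta_j|\le\|\theta_j\|/N_e$. Start from any integer split with $|z_0|<1$. The steps can be assigned at random, using at step $j$ only $A_j^e,D_j^e,\epsilon_j,\theta_j,\theta_{j+1}$, so that:

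1. $|z_j|<1$ for all $j$, and hence the assignment is admissible;
2. $\sum_{i<j}(z_{i+1}-z_i)f_i$ is within 2 of a martingale $M_j$ with $M_0=0$, increments bounded by 1, and $\mathbb EM_t^2\le2\sum_{i<t}f_i$.

*Proof.* See Appendix C. ∎

Holding $\theta$ constant gives a bound that does not involve the battery size.

**Lemma 4.** There is an admissible rule such that, for every fixed realization of the steps and every $t$,
$$\mathbb E\bar\rho_t\le2+2\Big(2\sum_{j<t}f_j\Big)^{1/2}.$$

*Proof.* See Appendix D. ∎

Steering $\theta$ makes the error grow only logarithmically in time.

**Lemma 5.** There are an absolute constant $C_0$ and an admissible rule such that, for every step sequence and every $t\ge1$,
$$\mathbb E\bar\rho_t\le C_0\sqrt{N_e\ln(2N_e)}\,\ln(2t).$$

*Proof.* See Appendix E. ∎

### C. Properties of the Value Functions

The following results concern the model of Section II. The constants $C,c,n_0>0$ are absolute.

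**Proposition 1.** In every instance, each defect of $V^*$ and of $\widetilde V^*$ at lag $k$ is at most
$$H\min\Big\{k,\ 10\sqrt H,\ C\sqrt{N_e\ln(2N_e)}\,\ln(2H)\Big\}.$$

*Proof.* See Appendix F. ∎

**Proposition 2.** Let $k\ge1$ and $N_e,H\ge n_0$. There is an instance with this battery size and horizon in which all three defects of both $V^*$ and $\widetilde V^*$ at lag $k$ are at least
$$cH\min\big\{k,\sqrt H,\sqrt{N_e}\big\}.$$
If $H$ is sufficiently large in terms of $k$ and $N_e$, two channel states suffice. The instance can be chosen with no data or energy arrivals. It can also be chosen with Bernoulli arrivals of small positive rates, positive channel transition probabilities, and distinct loss rates in $(0,1)$.

*Proof.* See Section V and Appendix J. ∎

**Proposition 3.**

1. If $N_e,H\ge n_0$, there is an instance in which every function having any one of the three properties differs from $V$, at some state, by at least $(c/4)H\min\{\sqrt H,\sqrt{N_e}\}$.
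2. In every instance, $V$ is uniformly within $H\min\{10\sqrt H,\,C\sqrt{N_e\ln(2N_e)}\ln(2H)\}$ of a function with increasing differences in $b$. The same holds with $e$ in place of $b$.

*Proof.* See Appendix K. ∎

To interpret these results, consider the marginal cost of a packet averaged over a window of length $k$:
$$\frac{V(b+k,e,h)-V(b,e,h)}{k}\in[0,H].$$
According to [1], it rises with $b$ and falls with $e$. Proposition 1 shows that this is true up to $o(H)$ once $k$ is much larger than $\sqrt H$, or than $\sqrt{N_e}$ times the logarithmic factors.

Below the scale $\min\{\sqrt H,\sqrt{N_e}\}$, Proposition 2 shows that the trivial bound $Hk$ on the defects can be improved only by a constant factor. For $N_e\ge H\ge n_0$, the worst defect over all lags is $\Theta((1-\gamma)^{-3/2})$.

## V. Extremal Examples

Both examples have no data or energy arrivals. Hence
$$V^*=Hb-\gamma HR,\qquad R(b,e,h)=\max\ \mathbb E\sum_{n\ge0}\gamma^na^nf^n.\tag{2}$$

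The sensor first sees a slightly worse channel and must decide when to stop using it. It would like its energy and its packets to run out together. It can offset fluctuations before the switch by timing the switch, but it cannot offset those that come later. The resulting loss is proportional to the square root of the number of later transmissions. That number is nearly affine in $(b,e)$, so the loss is concave.

### A. A Stopping Problem

Let $\mu\ge100$ be a multiple of 4 and let $m$ be a large even integer. Put
$$T=m^2,\qquad p=\tfrac14,\qquad\delta=\mu/m,\qquad X_0=\Big(\frac{T-3\mu m}{4},\,T\Big).$$
The *test points* are $X_0$, $X_0+A$, and $X_0+A+B$, where
$$A,B\in\{(\mu m/4)u_b,\ \mu m\,u_e\}.\tag{3}$$
At these three kinds of points, the affine function $s(x,y)=1+(x-py)/(\mu m)$ equals $\frac14$, $\frac12$, and $\frac34$, respectively. Every test point has $T-2\mu m\le y\le T$ and $0<x\le T$.

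Let $W_n=pn-\mathrm{Binomial}(n,p)$, and define
$$U(x,y)=\mathbb E\min\big(x-py+W_{\max(y,0)},\,0\big).$$
Start a walk $(x_j,y_j)$ at a test point. Each move subtracts $(f,1)$ for an independent $f\sim\mathrm{Bernoulli}(p-\delta)$. For a stopping time $\tau\le T$, put
$$J(\tau)=\mathbb E\big[U(x_\tau,y_\tau)-\delta\tau/2\big].$$
Finally, let
$$J^\circ(x,y)=\frac{x-py}{2}-\frac{c_0m}{2}\sqrt{s(x,y)},\qquad c_0=\sqrt{2p(1-p)/\pi}.$$

We write $\varepsilon$ for any error bound of the form $O(\mu^{-1/2})+o(1)$. The implied constant is absolute. The $o(1)$ term vanishes for fixed $\mu$ as $m\to\infty$ and, in Section V-C, $T/H\to0$.

**Lemma 6.** At each test point, every stopping time $\tau\le T$ satisfies $J(\tau)\le J^\circ+\varepsilon m$. Some stopping time $\tau^\circ\le T$ satisfies $J(\tau^\circ)\ge J^\circ-\varepsilon m$ and keeps $x_j,y_j>0$ for all $j\le\tau^\circ$.

*Proof.* See Appendix G. ∎

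### B. A Two-State Channel

The bad state has success probability $p-\delta$. The good state has success probability $p$ and is absorbing. The bad state turns good with probability
$$\nu=\frac{\beta(1-\gamma)}{\gamma(1-\beta)},\qquad\text{where }\beta=\frac{p-\delta}{p-\delta/2}.$$

**Lemma 7.** At each test point, $\lim_{\gamma\to1}R(x,y,\mathrm{bad})$ is within $\varepsilon m$ of $\beta\,(py+J^\circ(x,y))$.

*Proof.* See Appendix H. ∎

### C. A Channel That Offsets Discounting

To reach $T$ of order $H$, we must keep discounting from masking the square-root effect. We add a branch, the *ramp*, in which saved energy has a fixed value per packet. The chance of entering it compensates the sensor for waiting.

Let $\zeta_n=p-\delta/2$ for $n<T$ and $\zeta_n=p$ for $T\le n\le2T$. Put
$$\Gamma_n=\frac{\zeta_n-(1-\gamma)/2}{\zeta_{n+1}}.$$

**Table I. The channel**

| States | Success probability | Next state |
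|---|---|---|
| Entry | $0$ | Main state $0$ |
| Main, $0\le n<2T$ | $p-\delta$ if $n<T$, otherwise $p$ | Main state $n+1$ with probability $\Gamma_n/\gamma$; first ramp state with probability $1-\gamma$; otherwise dead |
| Clear, $10T$ states | $1$ | Next clear state; dead after the last |
| Ramp, $1\le j\le11T$ | $\gamma^{-j}/2$ | Next ramp state; dead after the last |
| Dead | $0$ | Dead |

Main state $2T$ means the first clear state. For large $m$ and small $T/H$, the table defines a Markov channel, because $0<\Gamma_n\le1-2(1-\gamma)\le\gamma^2$ and $\gamma^{-11T}/2\le0.6$.

**Lemma 8.** Let $N_e\ge11T$. There is a number $r_0$ such that, at each test point, $R(10T+x,10T+y,\text{main state }0)$ is within $\varepsilon m$ of $r_0+\zeta_0y+J^\circ(x,y)$.

*Proof.* See Appendix I. ∎

The backlog never grows in either example. Both therefore also apply to a finite buffer of size at least $11T$, with any overflow penalty.

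## VI. Conclusion

With an unbounded buffer and unit transmission energy, the DSEHS value function is guaranteed to be approximately convex and submodular above a square-root scale, and not below it. In the worst case, approximations that enforce these properties have an error that no amount of data or computation removes.

Our examples have zero or small arrival rates and unoptimized constants, so they do not contradict the particular simulations in [1]. We have not determined whether the logarithmic factors in Proposition 1 are necessary. Upper bounds for finite buffers and larger transmission energies also remain open.

## Appendix

We use Doob's $L^2$ inequality and the Azuma–Hoeffding inequalities. For a martingale with $M_0=0$ and increments bounded by 1, the latter state that
$$\mathbb E\exp(rM_t)\le\exp(r^2t/2),\qquad \mathbb P\Big(\max_{j\le t}|M_j|\ge r\sqrt t\Big)\le2\exp(-r^2/2),$$
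for all real $r$ and all $r\ge0$, respectively.

### A. Proof of Lemma 1

Let a leader act optimally. A follower, driven by the same randomness, copies its actions whenever feasible.

A follower with no more packets and no less energy keeps both relations. This gives the lower bound $0$, as in [1, Lemmas 4–5]. A follower with one extra packet copies every action and pays $H$ more.

A follower with one less energy packet copies every action until the batteries merge at $N_e$ or it misses one transmission. From then on it has the same energy and at most one extra packet, so it pays at most $H$ more. Equation (1) transfers the bounds to $\widetilde V^*$.

### B. Proof of Lemma 2

Run two optimal sensors $X$ and $X'$ from $X_0$ and $X_0+A_0+B_0$, with the same channel, arrivals, and outcomes. For $\widetilde V^*$, all sensors idle in slot 0. Add harvested energy one packet at a time. The difference $D=X'-X$ changes in only two ways.

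- Exactly one sensor transmits. This is a step with $p_t=p(h^n)$ and $f_t=f^n$.
- Exactly one sensor discards an energy packet because its battery is full. This is a step with $p_t=f_t=0$.

In both cases $\epsilon_t=1$ if that sensor is $X$, and $\epsilon_t=-1$ otherwise. Actions precede outcomes, so this is a step sequence. If it is finite, pad it with steps having $p_t=0$ that keep $|D^e|\le N_e$.

Let $t(n)$ count the steps in the first $n$ slots. At most $n$ are of the first kind. Each step of the second kind reduces $|D^e|$ by one, so there are at most $N_e+n$ of those. This proves the two bounds involving $t(n)$.

Given an admissible rule, define virtual sensors $Y=X+A$ and $Y'=X+B$. Then $Y+Y'=X+X'$. When $X$ and $X'$ act alike, $Y$ and $Y'$ do the same. At a step, exactly one of $Y,Y'$ transmits or discards, and which one is decided before the outcome is seen. Admissibility keeps both virtual batteries between $X^e$ and $X'^e$, hence in $[0,N_e]$. Both virtual backlogs are at least $-\rho$, where $\rho$ is the current error.

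Now start a real sensor at $X_0+A_0$. It transmits whenever $Y$ does and its own buffer is non-empty. By induction its battery is at least $Y^e$, so this is feasible.

The gap $b-Y^b$ starts at zero. It changes only when $b=0$ and $Y$ delivers a packet, and it then becomes $-Y^b\le\rho$. Hence its backlog in slot $n$ exceeds that of $Y$ by at most $\bar\rho_{t(n)}$.

Treat $Y'$ in the same way. Each real sensor pays at least the optimal cost from its initial state. Adding the two costs proves the lemma. In the case of $\widetilde V^*$, the linear term $b$ cancels in $\Delta$.

### C. Proof of Lemma 3

Put $r_j=\theta_jD_j^e$. Then
$$\epsilon_j(r_{j+1}-r_j)=\theta_j+\epsilon_j(\theta_{j+1}-\theta_j)D_{j+1}^e\in[0,1].$$
At step $j$, draw a fresh $u$ uniformly from $\{u\in[0,1):\lfloor r_j+u\rfloor=A_j^e\}$, and set $A_{j+1}^e=\lfloor r_{j+1}+u\rfloor$. The increment is $0$ or $\epsilon_j$, so it specifies an assignment of the step. The integer $A_j^e$ is the floor or ceiling of $r_j$, which lies between the integers $0$ and $D_j^e$. This proves part 1.

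We claim that $\mathbb E[z_{j+1}\mid z_0,\dots,z_j]=\beta_jz_j$ for a deterministic $\beta_j\in[0,1]$. If $r_j$ is an integer, both sides vanish. Otherwise $z_j\in\{-\varphi,1-\varphi\}$, where $\varphi$ is the fractional part of $r_j$. Let $m_-$ and $m_+$ be the corresponding conditional means of $z_{j+1}$. Rounding with a uniform offset is unbiased, so $(1-\varphi)m_-+\varphi m_+=0$. It is also monotone in the offset, so $0\le m_+-m_-\le1$. Take $\beta_j=m_+-m_-$.

Define $g_t=0$ and, backwards, $g_j=(1-\beta_j)f_j+\beta_jg_{j+1}\in[0,1]$. Put
$$M_j=\sum_{i<j}(z_{i+1}-z_i)f_i-g_jz_j+g_0z_0.$$
Since $f_j-g_j=\beta_j(f_j-g_{j+1})$,
$$M_{j+1}-M_j=(f_j-g_{j+1})(z_{j+1}-\beta_jz_j).$$
This is a martingale difference. It is bounded by 1 because the possible values of $z_{j+1}$ differ by at most 1. With $v_j=\mathbb Ez_j^2\le1$, its second moment is
$$(f_j-g_{j+1})^2v_{j+1}-(f_j-g_j)^2v_j\le g_{j+1}^2v_{j+1}-g_j^2v_j+2f_j.$$
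Summing over $j$ proves part 2.

### D. Proof of Lemma 4

*Initial phase.* Suppose that $A,B\in\mathcal Q$ are linearly independent. Then at least one has $e$-component at most $-1$, and we give it the step if $\epsilon_t=1$. At least one has $b$-component at least 1, and we give it the step if $\epsilon_t=-1$. Both vectors stay in $\mathcal Q$, so this phase is admissible and has zero error.

If the vectors ever become dependent, then $A=\theta D$ for some $\theta\in[0,1]$. Restart the step count at that moment, with $z_0=w_0=0$.

*Main phase.* Any assignment satisfies $A^b_{t+1}-A^b_t=f_t(A^e_{t+1}-A^e_t)$, and so does $D$. Therefore, for any sequence $\theta_t$,
$$w_{t+1}-w_t=(\theta_{t+1}-\theta_t)\kappa_t+(z_{t+1}-z_t)f_t+(\theta_{t+1}-\theta_t)D_t^e(f_t-p_t),\tag{4}$$
where $\kappa_t=p_tD_t^e-D_t^b$.

Keep $\theta$ constant and apply Lemma 3. Only the middle term of (4) remains, and Doob's inequality gives the bound.

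### E. Proof of Lemma 5

Run the initial phase of Appendix D and condition on its history. Put
$$L=\lceil N_e\ln(2N_e)\rceil\le N_e^2,\qquad\Lambda=20\sqrt L,\qquad\alpha=\frac{\ln2}{4\Lambda}.$$

*The rule.* The main phase consists of epochs. Suppose that an epoch starts at step $t_0$ with values $\theta$ and $w$. Let $\sigma=1$ if $w\ge0$, and $\sigma=-1$ otherwise. We compute two candidate paths online, both starting at $\theta$.

- The *repair* path is $\theta^R_{t+1}=\theta^R_t-\sigma\,\mathrm{sgn}(\kappa_t)\lambda_t\|\theta^R_t\|$.
- The *shrink* path $\theta^S_t$ moves toward a nearest point of $\{0,1\}$ by $\lambda_t\|\theta^S_t\|$.

Here $\lambda_t$ is the largest number in $[0,1/N_e]$ for which
$$G:=\sum_{j=t_0}^{t}\lambda_j|\kappa_j|\,\|\theta_j^R\|\le\Lambda.$$
The epoch is *complete*, and ends, when $G=\Lambda$. If this has not happened after $L$ steps, it *times out*. In that case every $\lambda_t$ was $1/N_e$.

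At the start of the epoch, a private coin selects the repair path with probability $2/3$ and the shrink path otherwise. Steps are assigned by Lemma 3 along the selected path. If the shrink path was selected and the epoch times out, the rule *retires*. Otherwise a new epoch begins.

Given the history before the epoch and the whole step sequence, both paths and the way the epoch ends are fixed. In particular, they do not depend on the coin.

*After retirement.* By symmetry between $A$ and $B$, suppose that the shrink path moved toward 0. Its final value is
$$\theta'=(1-1/N_e)^L\|\theta\|\le\|\theta\|/(2N_e).$$
Thus $|A^e|\le1$. The first step of the epoch gives $\|\theta\||\kappa_{t_0}|\le N_e\Lambda$, and at the end $|D^b|\le|\kappa_{t_0}|+N_e+L$. Hence
$$\theta'|D^b|\le\frac{N_e\Lambda+N_e+L}{2N_e}\le\Lambda.$$
So $|A^b|\le|w'|+\Lambda$, where $w'$ is the value of $w_t$ at the end of the epoch.

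From now on give every step to $B$, with one exception: if $A^e\ne0$, give $A$ the first step with $\epsilon_t=-A^e$. This is admissible, and the error never exceeds $|w'|+\Lambda+1$.

*One epoch.* Condition on the history before the epoch. Write $w'-w=P+\xi$, where $P$ sums the first term of (4) and $\xi$ sums the other two. Let $I$ indicate that the rule does not retire.

On the repair path, $\sigma P=-G$. We also have $\|\theta_t^S\|\le\|\theta_t^R\|$, because
$$\|\theta^S_{t+1}\|=(1-\lambda_t)\|\theta^S_t\|,\qquad\|\theta^R_{t+1}\|\ge(1-\lambda_t)\|\theta^R_t\|.$$
Thus $|P|\le G$ on the shrink path. Condition further on the step sequence and average over the coin. Since $\exp(2\alpha\Lambda)=\sqrt2$, the complete and timed-out cases give
$$\mathbb E[I\exp(2\alpha\sigma P)]\le\max\Big\{\frac{2}{3\sqrt2}+\frac{\sqrt2}{3},\ \frac23\Big\}=\frac{2\sqrt2}{3}.$$

Given the steps and the coin, Lemma 3 shows that the partial sums of the middle term of (4) are within 2 of a martingale. The last term of (4) is a martingale difference as the steps are revealed, because $\theta_{t+1}$ is chosen before $f_t$. Each of these two martingales has at most $L$ increments, all bounded by 1. The Cauchy–Schwarz and Azuma–Hoeffding inequalities give
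$$\mathbb E\exp(r\xi)\le\exp(2|r|+2r^2L).$$
Since $\alpha\le0.009/\sqrt L$, another application of Cauchy–Schwarz yields
$$\big(\mathbb E[I\exp(\alpha\sigma(w'-w))]\big)^2\le\frac{2\sqrt2}{3}\exp(4\alpha+8\alpha^2L)<1.\tag{5}$$

The partial sums of the first term of (4) are at most $\Lambda$ in absolute value. The maximal inequality therefore gives an absolute constant $C_1\ge1$ with
$$\mathbb E\exp\big(\alpha\max_t|w_t-w|\big)\le C_1,\tag{6}$$
where the maximum is over the epoch, including its end.

*Many epochs.* Let $Z_j$ be $\exp(\alpha|w|)$ at the start of epoch $j$, or zero if the rule has already retired. Since $\sigma w=|w|$,
$$\exp(\alpha|w'|)\le\exp(\alpha|w|)\exp(\alpha\sigma(w'-w))+\exp(\alpha|w'-w|).$$
By (5) and (6), $\mathbb EZ_{j+1}\le\mathbb EZ_j+C_1$. As $Z_0=1$, we get $\mathbb EZ_j\le C_1(j+1)$.

Let $w^*$ be the largest $|w_j|$ over the first $t$ steps, up to retirement. These steps lie in the first $t$ epochs, so (6) gives
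$$\mathbb E\exp(\alpha w^*)\le C_1\sum_{j<t}\mathbb EZ_j\le C_1^2t^2.$$
By Jensen's inequality, $\mathbb E\bar\rho_t\le2\alpha^{-1}\ln(C_1t)+\Lambda+1=O(\sqrt L\ln(2t))$.

### F. Proof of Proposition 1

Write
$$\Delta V=[V(X+A)-V(X)]-[V(X+A+B)-V(X+B)].$$
By Lemma 1, the first bracket is at most $Hk$ and the second is non-negative.

The weights $\gamma^n/H$ form a probability distribution with mean at most $H$. Lemmas 2 and 4, with Jensen's inequality, give
$$\Delta V\le2H(2+2\sqrt{2H})\le10H^{3/2}.$$
Lemmas 2 and 5 give
$$\Delta V\le2C_0H\sqrt{N_e\ln(2N_e)}\,\ln(4H+2N_e).$$
This proves the third bound when $N_e\le H$. When $N_e>H$, the third bound follows from the second.

### G. Proof of Lemma 6

Let $d_j=x_j-py_j$. Then
$$d_j=\delta\big(j-(1-s)T\big)+M_j,\tag{7}$$
where $M$ is a martingale with $M_0=0$ and increments bounded by 1. Use $\min(u,0)=(u-|u|)/2$ and $\mathbb Ed_\tau=d_0+\delta\,\mathbb E\tau$ to obtain
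$$J(\tau)=\frac{d_0}{2}-\frac12\mathbb E\,\psi(d_\tau,y_\tau),\qquad\psi(d,y)=\mathbb E|d+W_{\max(y,0)}|.$$

We have $|d|\le\psi(d,y)\le|d|+m$ for $y\le T$. By the central limit theorem and boundedness of second moments, $W_n/\sqrt n$ converges to a centered normal law in Wasserstein-1 distance. Consequently, both $\psi(0,n)$ and $\inf_d\psi(d,n)$ equal $(c_0+o(1))\sqrt n$.

Let $\mathcal G$ be the event that $\max_{j\le T}|M_j|\le\sqrt\mu\,m$. Then $\mathbb P(\mathcal G^c)\le2\exp(-\mu/2)$. On $\mathcal G$, equation (7) shows that
$$|d_\tau|\le m\quad\Longrightarrow\quad|y_\tau-sT|\le2T/\sqrt\mu+2\mu m.\tag{8}$$
If instead $|d_\tau|>m$, then $\psi(d_\tau,y_\tau)>m>c_0m\sqrt s$. Thus every $\tau$ satisfies $\mathbb E\psi(d_\tau,y_\tau)\ge(c_0\sqrt s-\varepsilon)m$. This proves the first claim.

Let $\tau^\circ$ be the first $j$ with $d_j\ge0$ or $|M_j|>\sqrt\mu\,m$. By (7),
$$\tau^\circ\le(1-s+\mu^{-1/2})T+1\le0.85T+1.$$
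For $j\le\tau^\circ$ and large $m$, we have $-3\mu m\le d_j\le1$ and $y_j\ge T/10$. Hence $x_j=d_j+py_j>0$.

On $\mathcal G$, we have $0\le d_{\tau^\circ}\le1$, so (8) gives $\psi\le(c_0\sqrt s+\varepsilon)m$. The complement contributes at most $2(3\mu+1)m\exp(-\mu/2)$ to the expectation. This proves the second claim.

### H. Proof of Lemma 7

Fix $m$ and let $\gamma\to1$, so that $\nu\to0$. In the good state,
$$R(x,y,\mathrm{good})\to\mathbb E\min\big(x,\mathrm{Binomial}(y,p)\big)=py+U(x,y).$$

A stationary policy that idles once in the bad state keeps idling until the channel changes. An optimal policy therefore transmits up to a stopping time $\tau\le y$ and then waits, unless the channel changes first. There are finitely many feasible stopping times, and $\tau^\circ$ is among them.

Discounting and the probability of a channel change during the first $T$ slots vanish in the limit. The expected discount factor over the wait is $\gamma\nu/(1-\gamma(1-\nu))=\beta$. Hence
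$$R(x,y,\mathrm{bad})\to\max_\tau\mathbb E\big[(p-\delta)\tau+\beta\big(p(y-\tau)+U(x_\tau,y_\tau)\big)\big].$$
Since $p-\delta-\beta p=-\beta\delta/2$, the limit is $\beta(py+\max_\tau J(\tau))$. Apply Lemma 6.

### I. Proof of Lemma 8

Along the main states, $b\ge8T$ and $8T\le e\le11T$, so both actions are feasible.

*The ramp.* Discounted to the slot before the ramp, each ramp transmission has expected reward exactly $1/2$. The ramp is therefore worth at most $e/2$.

A sensor that always transmits spends all $e$ energy packets unless its buffer empties. That requires at least $8T$ successes in at most $11T$ trials, each with success probability at most $0.6$. By Chebyshev's inequality, this has probability $O(1/T)$. The ramp is thus worth $e/2-O(1)$.

*Removing the linear part.* Let $R_n$ be $R$ at main state $n$, let $p_n$ be the success probability there, and put $\phi_n=R_n-\zeta_ne$. The continuation reward after the action in main state $n$ is
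$$\Gamma_nR_{n+1}+(1-\gamma)\big(e/2-O(1)\big)=\zeta_ne+\Gamma_n\phi_{n+1}+O(1/H).$$
The Bellman equation becomes
$$\phi_n(b,e)=\max_{a\in\{0,1\}}\big\{a(p_n-\zeta_n)+\Gamma_n\mathbb E\,\phi_{n+1}(b-af,e-a)\big\}+O(1/H).$$
Here $p_n-\zeta_n=-\delta/2$ for $n<T$, and it is zero afterwards.

In the clear states it is optimal to transmit at once, so $R_{2T}(b,e)=\sum_{0\le j<\min(b,e,10T)}\gamma^j$. Up to an additive constant, $\phi_{2T}(10T+x,10T+y)$ therefore equals
$$\Phi(x,y)=-py-\sum_{j=10T+\min(x,y,0)}^{10T-1}\gamma^j.$$

Let $\omega_n=\Gamma_0\cdots\Gamma_{n-1}$. Up to a constant and an error $O(T/H)$, the value $\phi_0$ equals
$$\max\ \mathbb E\Big[-\frac\delta2\sum_{n<T}\omega_na^n+\omega_{2T}\Phi(x^{2T},y^{2T})\Big].\tag{9}$$
In this auxiliary problem the channel passes through all the main states, and $(x^n,y^n)=(b^n-10T,e^n-10T)$. The weights satisfy
$$1\ge\omega_n\ge\omega_{2T}=\frac{\zeta_0}{\zeta_{2T}}\prod_{j<2T}\Big(1-\frac{1}{2H\zeta_j}\Big)=1-o(1).$$

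*Bounding the terminal reward.* Put $\omega=\gamma^{10T}$ and $\chi=(\omega-p)/(1-p)$. Then $0<\chi\le\omega\le1$ and $\chi=1-o(1)$. We claim that $\Phi\le\chi U$.

For $y\ge0$,
$$\Phi\le\omega\min(x,0)-py\le\chi\big(\min(x,0)-py\big)\le\chi U.$$
The last step uses $\min(x-S,0)\ge\min(x,0)-S$ for $S\ge0$.

For $y\le0$, we have $\Phi\le\omega\min(x,y)-py$. This is at most $(\omega-p)y\le0$. It is also at most $\chi x+(\omega-\chi)y-py=\chi(x-py)$. The claim follows.

*Upper bound on (9).* Fix a deterministic policy, and let $\tau$ be its number of transmissions in the first $T$ slots. This is a stopping time for the sequence of their outcomes.

In the next $T$ slots, $U(x^n,y^n)$ is a supermartingale. Indeed, a transmission preserves its mean when $y\ge1$, and cannot increase its mean when $y\le0$, by Jensen's inequality. Hence $\mathbb E\Phi\le\chi\,\mathbb EU(x_\tau,y_\tau)$.

We have $\delta\tau\le\mu m$ and, by (7), $\mathbb E|U(x_\tau,y_\tau)|\le(\mu+2)m$. Replacing $\chi$ and all the weights by 1 thus changes the bound by $o(m)$. The policy earns at most $J(\tau)+o(m)$.

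*Lower bound on (9).* Transmit $\tau^\circ$ times in the first $T$ slots and $y-\tau^\circ$ times in the next $T$ slots. Since $\Phi(x,0)\ge\min(x,0)$, this earns at least $J(\tau^\circ)-o(m)$. Lemma 6 completes the proof.

### J. Proof of Proposition 2

Affine functions contribute nothing to $\Delta$. For each of the three choices in (3),
$$-\Delta J^\circ(X_0;A,B)=c_1m,\qquad c_1=\frac{c_0}{2}\Big(\sqrt2-\frac{1+\sqrt3}{2}\Big)>0.$$
Fix $\mu$ large. Then choose an even $m_0$ and $K\ge11$ so that the errors in Lemmas 7 and 8 satisfy $\varepsilon\le c_1/16$, and $\beta,\gamma\ge0.9$, whenever $m\ge m_0$ and $H\ge Km^2$.

Suppose also that $N_e\ge Km^2$. By (2) and Lemma 8, all three defects of $V^*$ at lag $\mu m$ are at least $\frac34\gamma c_1Hm$. At the entry state, $\widetilde V^*$ equals $\gamma$ times $V^*$ at main state 0. Both functions therefore have defects at least $c_1Hm/2$.

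By Lemma 7, the same bound holds for the two-state channel when $\gamma$ is close enough to 1. Here we use that $(\widetilde V^*-V^*)/H\to0$ at each fixed state, by (1), (2), and $\nu\to0$.

Put $n_0=Km_0^2$. If $k\ge\mu m_0$, take $m$ to be the largest even integer not exceeding
$$\min\big\{k/\mu,\sqrt{N_e/K},\sqrt{H/K}\big\}.$$
This gives the stated bound.

If $k<\mu m_0$, take $m=m_0$ and use the telescoping identity
$$\Delta V(X;iu,jv)=\sum_{i'=0}^{i-1}\sum_{j'=0}^{j-1}\Delta V(X+i'u+j'v;u,v).$$
Each defect at lag 1 is then at least $c_1H/(2\mu^2m_0)$. This suffices because $k$ is bounded by an absolute constant. In both cases $m$ does not depend on $H$ once $H\ge N_e$, which gives the two-state statement.

Finally, fix $\gamma$ and allow Bernoulli arrivals. At a fixed state, $V$ is a uniform limit of finite-horizon values, each continuous in the arrival rates, success probabilities, and transition probabilities. A small perturbation makes the rates and transition probabilities positive, and the loss rates distinct and in $(0,1)$. It preserves the finitely many inequalities above, with half the constant.

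### K. Proof of Proposition 3

If $\widehat V$ has one of the three properties, the corresponding defect of $V$ is at most $4\|V-\widehat V\|_\infty$. Part 1 follows from Proposition 2 with $k\ge\sqrt H$.

For part 2, restrict $V$ to a coordinate line, and let $\eta$ bound its defect along that line at all lags. On an integer interval $[u,v]$, let $g$ be $V$ minus its chord, and let $x$ maximize $g$. Put $i=\min(x-u,v-x)$. One of $g(x\pm i)$ is zero and the other is at most $g(x)$. Hence
$$g(x)\le2g(x)-g(x-i)-g(x+i)\le\eta.$$
The lower convex envelope of $V$ on the line is the infimum of its chords, so it lies within $\eta$ of $V$. Apply this on every line, with $\eta$ from Proposition 1.

## References

[1] N. Sharma, N. Mastronarde, and J. Chakareski, "Structural properties of optimal transmission policies for delay-sensitive energy harvesting wireless sensors," in *Proc. IEEE ICC*, 2018. arXiv:1803.09778.

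[2] N. Sharma, N. Mastronarde, and J. Chakareski, "Delay-sensitive energy-harvesting wireless sensors: Optimal scheduling, structural properties, and approximation analysis," *IEEE Trans. Commun.*, vol. 68, 2020.

[3] N. Sharma, N. Mastronarde, and J. Chakareski, "Accelerated structure-aware reinforcement learning for delay-sensitive energy harvesting wireless sensors," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1807.08315.

[4] B. Sayedana and A. Mahajan, "Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters," arXiv:1910.03556, 2019.

[5] Z. Liu, P. Nain, and D. Towsley, "Sample path methods in the control of queues," *Queueing Systems*, vol. 21, 1995.

[6] X. Chen, P. Hu, and S. He, "Preservation of supermodularity in parametric optimization problems with nonlattice structures," *Oper. Res.*, vol. 61, 2013.

[7] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

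[8] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *Proc. ACM STOC*, 2021.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[10] G. D. Eppen, "Effects of centralization on expected costs in a multi-location newsboy problem," *Management Sci.*, vol. 25, 1979.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
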